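\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.93in]{geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ave}{ave}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{cond}[1]{\renewcommand\theassumption{#1}\assumption}{\endassumption}

\begin{document}

\title{\bf Sharp thresholds for the dHSIC permutation test in high dimension
under Gaussian and block dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves lower bounds for dHSIC and MdCov, the two permutation tests of joint
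independence that Yao, Zhang and Shao compared with their pairwise distance covariance test.
With $p\to\infty$ variables and $n\ge 2p$ observations, both can have power tending to
\emph{zero} against alternatives that the pairwise test detects with any diverging sample size.
Consider Gaussian vectors whose correlation matrices $\Sigma$ have bounded spectrum and
$\lim\tr(\Sigma^2)/p>1$, and Gaussian kernels with bandwidth bounded away from zero.
If $\log n=o(p)$, the limiting power of dHSIC jumps from zero to one when the bandwidth crosses
an explicit multiple of $(p/\log n)^{1/4}$. Among diverging bandwidths of order at most
$p^{1/4}$, the same holds for standardized sub-Gaussian vectors with independent blocks of
bounded size, if the squared coordinates are positively correlated in aggregate.
For the Gaussian vectors, a fixed bandwidth or the median heuristic gives limiting power zero
until $n$ is exponential in $p$. We find the exact exponent when the spectral distribution
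converges and $\|\Sigma\|\le1+\sqrt2$. Exponential lower bounds also hold for every fixed
continuous, nonnegative, nonconstant translation invariant kernel against i.i.d.\ correlated
Gaussian blocks, and for MdCov against independent copies of $(Z,\log Z^2)$ with $Z$ standard
normal.
\end{abstract}

\section{Introduction}

A test of mutual independence that examines only pairs of variables cannot see interactions of
higher order. The obvious improvement is to compare the joint distribution with the product of
all its marginals. We study what this improvement costs when there are many variables.
The data are independent copies $W_1,\dots,W_n$ of $W=(W^{(1)},\dots,W^{(p)})$, and the null
hypothesis is
\[
H_0:\ \text{the law of $W$ is the product of its $p$ marginal laws}.
\]

\citet{yao} test $H_0$ with a studentized sum $\hat D_n$ of pairwise distance covariances.
They also consider two joint statistics built from product kernels: the dHSIC of
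\citet{pfister}, which extends a statistic of \citet{kankainen}, and their own multivariate
distance covariance, MdCov. Both are calibrated by permutation, and both do poorly in their
simulations. They observe that a larger bandwidth often helps dHSIC, and pose the choice of
bandwidth as an open problem. Their Table~4 has a further feature that a mere loss of signal
would not explain. Several rejection rates under dependence lie well \emph{below} the nominal
level, in settings where the size is accurate.

For fixed $p$, the dHSIC permutation test has valid level \citep{pfister} and, with the
Gaussian kernel, is consistent against every alternative \citep{rindt}. In high dimension,
\citet{ramdas} document the decay of power of kernel tests for two samples or two vectors.
\citet{zhu} and \citet{han} develop the theory for two long vectors, with bandwidths of the
order of the square root of the dimension. \citet{laumann} report that a martingale version of
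dHSIC loses power as variables are added. We are not aware of an earlier theorem that locates
the bandwidth or the sample size at which the permutation test starts to work as
$p\to\infty$.

We call a permutation test \emph{reversed} if its $p$-value tends to one, so that its power
tends to zero at every level. The reason for reversal is simple. The statistic contains a
positive term that rewards close pairs of observations, and a negative term that penalizes
observations near the centre of the marginals. Dependence can enlarge both. In the population
the positive term wins, but it draws its mean from pairs that may be too rare to occur in the
sample. The negative term then decides the test, in the wrong direction.

Our contributions are as follows; $n\ge2p$ in all of them.
(1) Let $\log n=o(p)$. For the Gaussian and block alternatives of Assumptions \ref{A1} and
\ref{A2}, we find the critical bandwidth of the Gaussian kernel, including its constant.
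Over such alternatives with average marginal kurtosis $\kappa$, its supremum is
\begin{equation}\label{safe}
\gamma_{\mathrm{safe}}=\left\{\frac{(\kappa+1)\,p}{8\log n}\right\}^{1/4}.
\end{equation}
(2) For i.i.d.\ blocks and fixed kernels satisfying Assumption \ref{B1}, we show that the sign
of one covariance, when it is nonzero, decides between consistency and reversal for all
$n\le e^{cp}$. In particular MdCov is reversed in Example 6.4 of \citet{yao}, where half of the
coordinates are functions of the other half.
(3) For Gaussian alternatives with bounded, convergent spectrum, and a fixed or median
bandwidth, we give the limiting power when $\log n$ is proportional to $p$, except where two
explicit exponents are equal.

These are lower bounds for particular tests. The alternatives themselves are easy, since
$\hat D_n$ detects each of them whenever $n\to\infty$. The evaluation of a sum of exponentials
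by its largest terms comes from the random energy model \citep{derrida,benarous}.
\citet{biroli} used it to find bandwidth transitions for kernel density estimates when $\log n$
is proportional to the dimension, and theirs is the closest work in method. Here several such
sums compete. One of them runs over pairs, another contains estimated marginals, and each must
be compared with its permuted version.

Section \ref{sec:pre} defines the tests. Section \ref{sec:main} states the results,
Section \ref{sec:sim} relates them to the simulations of \citet{yao}, and
Section \ref{sec:con} concludes. The proofs are in the Appendix. Unless stated otherwise,
limits are taken as $p\to\infty$ with $n\ge2p$, the range in which the two statistics were
originally defined. Numbered items of \citet{yao} refer to the arXiv version.

\section{Preliminary: Product Kernel Tests}\label{sec:pre}

Let $k_1,\dots,k_p$ be symmetric nonnegative kernels on $\mathbb R$. Put
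$m_l(x)=\E k_l(x,W^{(l)})$ and $\hat m_l(x)=n^{-1}\sum_jk_l(x,W_j^{(l)})$, and define
\[
K_{ij}=\prod_{l=1}^pk_l(W_i^{(l)},W_j^{(l)}),\qquad M_i=\prod_{l=1}^p\hat m_l(W_i^{(l)}),
\]
\[
A=\frac1{n(n-1)}\sum_{i\ne j}K_{ij},\qquad B=\frac1n\sum_iM_i,\qquad G=\frac1n\sum_iK_{ii}.
\]
The test statistic is
\[
T=\frac{n-1}nA-2B+\frac1nG+\prod_{l=1}^p\Big\{\frac1n\sum_i\hat m_l(W_i^{(l)})\Big\}.
\]
The Gaussian kernel $k_l(x,y)=\exp\{-(x-y)^2/(2\gamma^2)\}$ gives dHSIC with bandwidth $\gamma$.
The kernel $k_l(x,y)=|x|+|y|-|x-y|$ gives MdCov, with the exponent one that \citet{yao} use in
their simulations.

Regard the data as an $n\times p$ matrix. Rearrange its columns by independent uniform
permutations $\pi_1,\dots,\pi_p$, so that $W_i^{*(l)}=W_{\pi_l(i)}^{(l)}$, and mark quantities
computed from the new matrix with a star. The functions $\hat m_l$ do not change. Hence
\begin{equation}\label{diff}
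T-T^*=\frac{n-1}n(A-A^*)-2(B-B^*)+\frac1n(G-G^*).
\end{equation}
We say that the test is \emph{consistent} if $\P(T>T^*)\to1$, and we prove that it is reversed
by showing $\P(T<T^*)\to1$. In these two cases the $p$-value $\P(T^*\ge T\mid\text{data})$ tends
in probability to $0$ and to $1$. The power at any fixed level $\alpha\in(0,1)$ then tends to
$1$ and to $0$, respectively. This remains true for a Monte Carlo test with a fixed number, at
least $1/\alpha-1$, of permutations.

All our alternatives have one of two forms.

\begin{cond}{A1}\label{A1}
For a constant $\Lambda\ge1$, either
(a) $W\sim N_p(0,\Sigma)$, where $\Sigma$ has unit diagonal and spectral norm
$\|\Sigma\|\le\Lambda$; or
(b) the coordinates of $W$ split into independent blocks of at most $\Lambda$ coordinates each.
\end{cond}

A family of random variables $X$ is \emph{uniformly sub-exponential} if $\E e^{c|X|}\le C$ for
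all its members. Here and below, $c$ and $C$ are positive constants that do not depend on $n$,
$p$ or the coordinate. The following routine fact is our benchmark.

\begin{proposition}\label{pairwise}
Suppose that Assumption \ref{A1} holds, that the coordinates are uniformly sub-exponential, and
that $\sum_{l<m}dCov^2(W^{(l)},W^{(m)})\ge cp$. Then $\hat D_n\to\infty$ in probability as
$n,p\to\infty$, with no relation required between $n$ and $p$. This applies to the alternatives
in Theorems \ref{band} and \ref{expo} and in Corollaries \ref{stationary} and \ref{mdcov}.
\end{proposition}

\section{Main Results}\label{sec:main}

\subsection{The critical bandwidth}

Write $\Sigma$ for the covariance matrix of $W$ and $|\cdot|$ for the Euclidean norm.

\begin{cond}{A2}\label{A2}
The coordinates have mean zero and variance one, and their squares are uniformly
sub-exponential. The limits
\[
v=\lim\frac{\tr(\Sigma^2)}p,\qquad w=\lim\frac{\var(|W|^2)}{2p},\qquad
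w_0=\lim\frac1{2p}\sum_{l=1}^p\var\{(W^{(l)})^2\}
\]
exist, and $w>w_0$.
\end{cond}

We always have $v\ge1$, and the average kurtosis is $\kappa=1+2w_0$. The condition $w>w_0$ says
that the squared coordinates are positively correlated in aggregate. For Gaussian data $w=v$ and
$w_0=1$, so it reduces to $v>1$. It also allows uncorrelated coordinates, such as those that
share a bounded random scale within each block. Define
\[
H(z)=2(v-1)+(w-w_0)-2(\sqrt{v+w}-z)_+^2+(\sqrt w-z)_+^2,\qquad z\ge0.
\]
This function starts at $-2-w_0$, increases strictly on $[0,\sqrt{v+w}]$, and is a positive
constant afterwards. Let $z_*$ be its unique zero, and set
\[
\gamma_*=\left(\frac{z_*^2\,p}{4\log n}\right)^{1/4}.
\]

\begin{thm}\label{band}
Let Assumptions \ref{A1} and \ref{A2} hold, with $n\ge2p$ and $\log n=o(p)$. Consider dHSIC with
a nonrandom bandwidth $\gamma\to\infty$. Under \ref{A1}(a) it is enough that $\gamma$ be bounded
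away from zero.
\begin{enumerate}
\item[(i)] If $\limsup\gamma/\gamma_*<1$, the test is reversed.
\item[(ii)] If $\liminf\gamma/\gamma_*>1$, and either $v>1$ or $\gamma^4=O(p)$, the test is
consistent.
\end{enumerate}
\end{thm}

The threshold depends on the unknown alternative. Its worst case depends only on the marginals.

\begin{corollary}\label{cor:safe}
Under Assumption \ref{A2}, the ratio $\gamma_*/\gamma_{\mathrm{safe}}$, with
$\gamma_{\mathrm{safe}}$ as in \eqref{safe}, is a constant less than one. For any fixed
standardized sub-Gaussian marginal law with $\kappa>1$, there are alternatives with that
marginal law, satisfying \ref{A1}(b) and \ref{A2}, for which the ratio is arbitrarily close to
one.
\end{corollary}

Thus, when $\log n=o(p)$, the bandwidth $\gamma_{\mathrm{safe}}$ is consistent against every
alternative in this class, and no smaller multiple of it is. For normal marginals it equals
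$\{p/(2\log n)\}^{1/4}$. The simpler choice $\gamma=p^{1/4}$ is consistent as well.

\subsection{A zero--one law for fixed kernels}

One might hope to avoid reversal by changing the shape of the kernel. The next assumption covers
both translation invariant kernels and MdCov.

\begin{cond}{B1}\label{B1}
$W$ consists of $p/d$ independent copies of a fixed vector $X\in\mathbb R^d$. Fixed symmetric
kernels $k_1,\dots,k_d$, with $0\le k_l(x,y)\le k_l(x,x)$, are used in every block. The variables
\[
g_l=\log m_l(X^{(l)}),\qquad h_l=\log k_l(X^{(l)},X^{(l)})
\]
are sub-exponential, and $\E e^{h_l-g_l}<\infty$.
\end{cond}

Put $\Delta_g=\sum_{l\ne m}\cov(g_l,g_m)$ and $\Delta_h=\sum_{l\ne m}\cov(h_l,h_m)$, where the
sums run over one block.

\begin{thm}\label{fixed}
Under Assumption \ref{B1} there is $c>0$, depending only on the kernels and the law of $X$, such
that the following holds for $2p\le n\le e^{cp}$.
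\begin{enumerate}
\item[(i)] If each $k_l(x,x)$ is constant in $x$, the test is reversed when $\Delta_g>0$ and
consistent when $\Delta_g<0$.
\item[(ii)] The test is reversed when $\Delta_h<0$ and consistent when $\Delta_h>0$.
\end{enumerate}
\end{thm}

So against these alternatives, a test designed for interactions of all orders acts as a
one-sided test of a sum of pairwise covariances.

\begin{corollary}\label{stationary}
Let $k_l(x,y)=k_0(x-y)$ for all $l$, where $k_0$ is fixed, continuous, nonnegative, positive
definite and not constant. Let $W$ consist of independent copies of an $N_d(0,\Sigma_0)$ vector,
for any correlation matrix $\Sigma_0\ne I_d$. Then, for some $c>0$, the test is reversed for
$2p\le n\le e^{cp}$.
\end{corollary}

\begin{corollary}\label{mdcov}
Let $W$ consist of $p/2$ independent copies of $(Z,\log Z^2)$, with $Z\sim N(0,1)$. Then, for
some $c>0$, the MdCov test is reversed for $2p\le n\le e^{cp}$.
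\end{corollary}

\subsection{The exact exponent under Gaussian alternatives}

Suppose that the empirical distribution of the eigenvalues of $\Sigma$ converges weakly to
$\mu$. For a fixed $\gamma>0$, let $t=\gamma^{-2}$ and $t'=t/(1+t)$. Put
$\psi(u)=\frac12\int\log(1+u\lambda)\,d\mu(\lambda)$, and for $r\ge0$ define
\[
a(r)=\inf_{0<s\le1}\frac{2r-\psi(2ts)}s-2r,\qquad
b(r)=\inf_{0<s\le1}\frac{r-\psi(t's)}s-r-\frac12\log(1+t).
\]

\begin{thm}\label{expo}
Let Assumption \ref{A1}(a) hold, with limiting spectral distribution $\mu\ne\delta_1$. Let
$n\ge2p$ and $(\log n)/p\to r\in[0,\infty)$. Consider dHSIC with bandwidths $\hat\gamma_l$, where
$\hat\gamma_l$ is a symmetric function of the $l$th column and
$\max_l|\hat\gamma_l-\gamma|\to0$ in probability.
\begin{enumerate}
\item[(i)] The test is reversed if $a(r)<b(r)$ and consistent if $a(r)>b(r)$.
\item[(ii)] The first inequality holds for all small $r\ge0$, and the second for all large $r$.
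If $\Lambda\le1+\sqrt2$, then $a-b$ has exactly one zero $r_*>0$.
\end{enumerate}
\end{thm}

In the last case the critical sample size is $\exp\{r_*p+o(p)\}$. The theorem covers any fixed
multiple of the median of the pairwise distances in each column. Indeed, by the exponential
inequality for U-statistics \citep{hoeffding}, each median leaves a fixed neighbourhood of its
limit with probability at most $2e^{-cn}$, and $p\le n$.

\section{Comparison with Earlier Simulations}\label{sec:sim}

The three Gaussian designs in Example 6.2 of \citet{yao} have $\Lambda\le2$, so
Theorem \ref{expo} gives one threshold for each. Their block design has
$\mu=\frac15\delta_2+\frac45\delta_{3/4}$. Take $\gamma=1$, which is close to the limiting median
distance $0.954$. Solving $a(r)=b(r)$ gives $r_*\approx0.068$. At $p=800$, the largest dimension
in their study, $e^{r_*p}$ exceeds $10^{23}$. They report power $1.000$ for $\hat D_n$ there with
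$n=60$.

Our results are asymptotic, but their direction is visible in Table~4 of that paper. At
$(n,p)=(60,18)$ and level $0.05$, dHSIC with one third of the median bandwidth rejects the AR(1)
and banded alternatives at rates $0.025$ and $0.010$, while its size is $0.053$. MdCov rejects
the alternative of Corollary \ref{mdcov} at rate $0.000$ in all three settings. The table also
has zeros for dHSIC at larger $p$, which its authors trace to the software returning a constant.
That is a separate effect: reversal occurs in exact arithmetic.

\section{Conclusion}\label{sec:con}

Replacing the pairwise distance covariance test by a fixed product kernel test can raise the
required sample size from any diverging sequence to an exponential in $p$. For the Gaussian
kernel and the alternatives of Theorem \ref{band}, we have determined which bandwidths avoid
reversal.

We have not treated the critical window, bandwidths tending to zero, or alternatives that are
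pairwise independent. In particular, we do not claim that $\gamma_{\mathrm{safe}}$ is the best
bandwidth for interactions of higher order. Our results also do not cover other calibrations
of $T$, or statistics built from centred kernels.

\appendix
\section{Technical Details}

Throughout, $L=\log n$, and ``with high probability'' means with probability tending to one.
We use the standard bound that a U-statistic of order $j$ has variance at most $j/n$ times the
variance of its kernel.

\subsection{Auxiliary lemmas}

Assumption \ref{A1} is in force in this subsection.

\begin{lemma}\label{col}
Let $F_l$ be a real function of the $l$th column and let $S=\sum_lF_l$. Each column may first be
rearranged by a permutation independent of the data. Then
\begin{equation}\label{holder}
\log\E e^{uS}\le\Lambda^{-1}\sum_l\log\E e^{\Lambda uF_l}.
\end{equation}
If the $F_l$ are uniformly sub-exponential and $\epsilon=\max_l(\E F_l^4)^{1/2}$, then
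\begin{equation}\label{conc}
\log\E e^{u(S-\E S)}\le C\epsilon pu^2\quad(|u|\le c),\qquad
\P\{|S-\E S|>C(\sqrt{\epsilon pL}+L)\}\le2n^{-3}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the permutations, which do not affect the law of any single $F_l$. Under (b), apply
H\"older's inequality within each block. Under (a), the columns are standard normal vectors with
joint covariance $\Sigma\otimes I_n\preceq\Lambda I$. For such vectors $\xi_l$ and nonnegative
functions $f_l$, Theorem~1 of \citet{chen} gives
$\E\prod_lf_l(\xi_l)\le\prod_l\{\E f_l(\xi_l)^\Lambda\}^{1/\Lambda}$. This proves \eqref{holder}.

For a centred variable $F$ we have $\E e^{uF}\le1+u^2(\E F^4)^{1/2}(\E e^{2|uF|})^{1/2}$, which
gives the first bound in \eqref{conc}. The second follows from Markov's inequality with
$|u|=\min\{c,\sqrt{L/(\epsilon p)}\}$.
\end{proof}

By a union bound, the deviation bound in \eqref{conc} holds with high probability for all rows,
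or all pairs of rows, of both the observed and the permuted matrix. The centring is the same for
the two matrices.

\begin{lemma}\label{quad}
Suppose that the squared coordinates are uniformly sub-exponential. Let
$q=\sum_{i,j\le4}c_{ij}\langle W_i,W_j\rangle$ with fixed coefficients. Then
\[
\log\E e^{u(q-\E q)}=\tfrac12u^2\var(q)+O(p|u|^3),\qquad|u|\le c,
\]
and $\var(q)=O(p)$. The same holds for the permuted rows conditionally on the permutations,
uniformly in the permutations.
\end{lemma}

\begin{proof}
In each case $q$ is a sum of at most $4p$ independent, uniformly sub-exponential variables.
Under (b), group the columns into blocks. Under (a), diagonalize $q$, which is a quadratic form
of bounded norm in a Gaussian vector with covariance at most $\Lambda I_{4p}$. Now expand the
cumulant generating function of each summand.
\end{proof}

\begin{lemma}\label{perm}
Let $f_l$ be a positive symmetric function of one entry, or of two distinct entries, of column
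$l$, and let $\hat\E f_l$ be its average over the column. Given the data, the product
$\prod_lf_l$ evaluated on a permuted row, or pair of distinct permuted rows, has mean
$\prod_l\hat\E f_l$. Moreover
\[
\E\Big(\log\frac{\hat\E f_l}{\E f_l}\Big)_+\le\sqrt{\frac2n}\,\frac{\sd(f_l)}{\E f_l},\qquad
\E\Big(\log\frac{\hat\E f_l}{\E f_l}\Big)_-\le\sqrt{\frac2n}\,\sd(f_l)(\E f_l^{-2})^{1/2}.
\]
In particular, if $f_l=e^{uF_l}$ with $F_l$ uniformly sub-exponential and $|u|\le c$, then
$\sum_l\log\hat\E f_l=\sum_l\log\E f_l+O_P(|u|\sqrt p)$.
\end{lemma}

\begin{proof}
The first claim holds because the permutations are independent. For the bounds, use
\[
\frac{\hat\E f-\E f}{\hat\E f}\le\log\frac{\hat\E f}{\E f}\le\frac{\hat\E f-\E f}{\E f},
\qquad\frac1{\hat\E f}\le\hat\E\Big(\frac1f\Big),
\]
together with $\var(\hat\E f)\le2\var(f)/n$ and the Cauchy--Schwarz inequality. The last claim
follows from $\sd(e^{uF_l})\le C|u|$ and $p/\sqrt n\le\sqrt p$.
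\end{proof}

\begin{lemma}\label{max}
Let $S_i=\sum_lf_l(W_i^{(l)})$, where the $f_l$ are nonrandom and the summands are centred and
uniformly sub-exponential. Suppose that $p^{-1}\sum_l\var f_l(W^{(l)})\to\sigma_0^2$ and that
$\log\E e^{uS_1}=pu^2\{\sigma^2/2+o(1)+O(|u|)\}$ uniformly in $|u|\le c$. For each $\epsilon>0$
there is $c_\epsilon>0$ such that, if $L\le c_\epsilon p$, then with high probability
\[
|\max_iS_i-\sigma\sqrt{2pL}|\le\epsilon\sqrt{pL},\qquad
|\max_iS_i^*-\sigma_0\sqrt{2pL}|\le\epsilon\sqrt{pL}.
\]
The first bound assumes $\sigma>0$ and the second assumes $\sigma_0>0$.
\end{lemma}

\begin{proof}
Let $X_i=S_i/(\sigma\sqrt p)$, or let $X_i=S_i^*/(\sigma_0\sqrt p)$ and work conditionally on the
data. In both cases the events $\{X_i\ge x\}$ have nonpositive pairwise covariances. For the
permuted rows this holds because uniformly permuted vectors, and independent unions of them, are
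negatively associated \citep{joagdev}.

Fix $\epsilon\in(0,1)$ and put $\eta=\epsilon^2/100$, $y=\epsilon\sqrt L/4$ and
$s=\sqrt{2L}-2y$. If $c_\epsilon$ is small, the hypothesis or Lemma \ref{perm} shows that, with
high probability,
\[
|\log\E e^{uX_1}-u^2/2|\le\eta L\qquad\text{for }u\in\{s-y,\ s,\ s+y,\ \sqrt{2L}\}.
\]
Taking $u=\sqrt{2L}$ gives
$n\P\{X_1>(\sqrt2+\epsilon)\sqrt L\}\le n^{\eta-\sqrt2\epsilon}\to0$. Taking $u=s\pm y$ gives
\[
\E\big[e^{sX_1};|X_1-s|>y\big]\le2e^{s^2/2-y^2/2+\eta L}=o(e^{s^2/2-\eta L}).
\]
Hence $\E[e^{sX_1};|X_1-s|\le y]\ge\frac12e^{s^2/2-\eta L}$, and so
$\P(X_1\ge s-y)\ge\frac12e^{-(s+y)^2/2-\eta L}$. This is of larger order than $1/n$. By
Chebyshev's inequality, some $X_i$ is at least $s-y$ with high probability. Rescaling $\epsilon$
completes the proof.
\end{proof}

Finally, let $Y_1,\dots,Y_N$ be nonnegative and identically distributed, and fix $s\in(0,1]$.
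Since $(\sum Y_j)^s\le\sum Y_j^s$, Markov's inequality gives
\begin{equation}\label{frac}
\log\Big(\frac1N\sum_jY_j\Big)\le\Big(\frac1s-1\Big)\log N+\frac1s\log\E Y_1^s+O_P(1).
\end{equation}
For permuted sums we use \eqref{frac} with the conditional expectation given the data.

\subsection{Proof of Theorem \ref{band}}

We may pass to subsequences. If $\gamma$ stays bounded, we are in part (i) and under
\ref{A1}(a). We may then assume that $\gamma$ and the spectral distribution converge, and
Theorem \ref{expo} with $r=0$ applies; its proof does not use the present theorem.

So assume $t=\gamma^{-2}\to0$, and put $\theta=t\sqrt p$. We may assume that
$\theta\to\theta_0$ and $\theta/\sqrt L\to\tau$, with limits in $[0,\infty]$. Part (i)
corresponds to $2/\tau<z_*$ and part (ii) to $2/\tau>z_*$. Here $G=G^*=1$. A tilde denotes
multiplication by $e^{tp}$.

\medskip\noindent{\it Step 1: the summands.} Put
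\[
x_i=\frac{p-|W_i|^2}{2\sqrt p},\qquad y_{ij}=\frac{\langle W_i,W_j\rangle}{\sqrt p},\qquad
\zeta_{ij}=x_i+x_j+y_{ij}.
\]
The variables $x_i$ and $y_{ij}$, $i<j$, are centred and uncorrelated, with limiting variances
$w/2$ and $v$. Under the product of the marginals, these variances would be $w_0/2$ and $1$.
We claim that, for both the observed and the permuted matrix,
\begin{equation}\label{rep}
\log\tilde K_{ij}=\theta\zeta_{ij},\qquad\log\tilde M_i=\beta_n+\theta(x_i+\delta_i),
\end{equation}
where $\beta_n$ is nonrandom and, for some $\epsilon_n\to0$,
\begin{equation}\label{rem}
\begin{gathered}
\beta_n=\theta^2\{(2+w_0)/4+o(1)\}+o(1),\\
\log\E e^{s\delta_i}\le\epsilon_ns^2\quad(|s|\le c\sqrt p),\qquad
\max_i|\delta_i|=o_P(\sqrt L).
\end{gathered}
\end{equation}
The first identity in \eqref{rep} is immediate. The second holds with
\[
F_{il}=\frac{\log\hat m_l(W_i^{(l)})}t+\frac{(W_i^{(l)})^2+1}2,\quad
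\beta_n=t\sum_l\E F_{1l},\quad\delta_i=\frac1{\sqrt p}\sum_l(F_{il}-\E F_{1l}).
\]
Let $\omega_j=(W_1^{(l)}-W_j^{(l)})^2/2$, and let a bar denote the average over $j\le n$. Jensen's
inequality gives $-\bar\omega\le t^{-1}\log\hat m_l(W_1^{(l)})\le0$, so the $F_{1l}$ are
uniformly sub-exponential. Also, with an absolute constant,
\[
\log\hat m_l(W_1^{(l)})=-t\bar\omega+\tfrac12t^2(\overline{\omega^2}-\bar\omega^2)
+O(t^3\overline{\omega^3}).
\]
This is Taylor's formula if $t^3\overline{\omega^3}\le1/8$. Otherwise each term in the display is
itself $O(t^3\overline{\omega^3})$.

Since $\E(\omega_2\mid W_1)=\{(W_1^{(l)})^2+1\}/2$, we obtain $\E|F_{1l}|=O(n^{-1/2}+t)$, and
therefore $\max_l\E F_{1l}^4\to0$. Since
$\E\var(\omega_2\mid W_1)=1+\frac14\var\{(W^{(l)})^2\}$, we obtain
\[
\E F_{1l}=\tfrac t2\big[1+\tfrac14\var\{(W^{(l)})^2\}\big]+O(n^{-1}+t^2).
\]
As $tp/n\to0$, this gives the formula for $\beta_n$. The rest of \eqref{rem} follows from
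Lemma \ref{col} and $L=o(p)$.

\medskip\noindent{\it Step 2: $0<\tau<\infty$.} For $j=1,2$, define the strictly increasing
functions
\[
\Psi_j(\sigma)=\inf_{0<s\le1}\frac{j+s^2\sigma^2/2}s-j
=\frac{\sigma^2}2-\frac12(\sigma-\sqrt{2j})_+^2,
\]
and put $a=\Psi_2(\tau\sqrt{v+w})$ and $b=\tau^2(2+w_0)/4+\Psi_1(\tau\sqrt{w/2})$. Define
$a_0<a$ and $b_0<b$ by replacing $(v,w)$ with $(1,w_0)$. Apply \eqref{frac}, \eqref{rep} and
\eqref{rem}, using Lemma \ref{quad} for the observed sums and Lemma \ref{perm} for the permuted
ones. This shows that $L^{-1}$ times the logarithms of $\tilde A,\tilde B,\tilde A^*,\tilde B^*$
are at most $a,b,a_0,b_0$, respectively, up to $o_P(1)$.

We show that the first two bounds are attained. By Lemma \ref{quad} and the G\"artner--Ellis
theorem \citep[Theorem 2.3.6]{dembo}, the vector $(x_1,x_2,x_3,y_{12},y_{13})/\sqrt L$ satisfies
a large deviation principle with speed $L$ and rate
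$(\xi_1^2+\xi_2^2+\xi_3^2)/w+(\eta_1^2+\eta_2^2)/(2v)$. Take $\xi,\eta>0$ with
$I=2\xi^2/w+\eta^2/(2v)<2$, and let
\[
E_{ij}=\{x_i\ge\xi\sqrt L,\ x_j\ge\xi\sqrt L,\ y_{ij}\ge\eta\sqrt L\}.
\]
Then $\P(E_{12})=n^{-I+o(1)}$ and $\P(E_{12}\cap E_{13})=n^{-2I+\xi^2/w+o(1)}$. The proportion
of pairs for which $E_{ij}$ occurs has relative variance at most
$n^{I-2+o(1)}+n^{\xi^2/w-1+o(1)}$, which tends to zero. Thus
\[
L^{-1}\log\tilde A\ge\tau(2\xi+\eta)-I-o_P(1).
\]
Choose $\xi=s\tau w/2$ and $\eta=s\tau v$, and write $\sigma=\tau\sqrt{v+w}$. Then
$I=s^2\sigma^2/2$, and the lower bound is $s\sigma^2-s^2\sigma^2/2$. It tends to $a$ as
$s\uparrow\min(1,2/\sigma)$. Counting the independent events $\{x_i\ge\xi\sqrt L\}$ in the same
way gives
\[
L^{-1}\log\tilde B\ge\tau^2(2+w_0)/4+\sup_{0<\xi<\sqrt w}(\tau\xi-\xi^2/w)-o_P(1)=b-o_P(1).
\]

Direct substitution gives $a-b=\tau^2H(2/\tau)/4$. If $a>b$, then $(A^*+B)/A\to0$ in
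probability. If $a<b$, then $(A+B^*)/B\to0$ in probability. Both conclusions follow from
\eqref{diff}.

\medskip\noindent{\it Step 3: $\tau=\infty$.} Note that $w_0>0$, since $w_0=1$ under (a) and
$w\le\Lambda w_0$ under (b). By Lemmas \ref{quad} and \ref{max},
$\max_ix_i/\sqrt L\to\sqrt w$ and $\max_ix_i^*/\sqrt L\to\sqrt{w_0}$ in probability. The
logarithm of an average of $n$ positive terms is within $L$ of the logarithm of the largest, and
$L=o(\theta\sqrt L)$. Hence
\[
\log\tilde B=\beta_n+\theta\sqrt L\{\sqrt w+o_P(1)\},\qquad
\log\tilde B^*=\beta_n+\theta\sqrt L\{\sqrt{w_0}+o_P(1)\}.
\]
By Lemma \ref{col}, $\log\tilde A\le C\theta\sqrt L=o(\beta_n)$ with high probability. So
$(A+B^*)/B\to0$ in probability, and the test is reversed.

\medskip\noindent{\it Step 4: $\tau=0$ and $\theta_0=\infty$.} By Lemma \ref{quad}, the relative
variance of $A$ is at most $2n^{-1}e^{O(\theta^2)}\to0$. Hence
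$\theta^{-2}\log\tilde A\to(v+w)/2$ in probability. Markov's inequality gives
\[
\theta^{-2}\log\tilde A^*\le\frac{1+w_0}2+o_P(1),\qquad
\theta^{-2}\log\tilde B\le\frac{2+w_0+w}4+o_P(1).
\]
The first bound uses Lemma \ref{perm}. The second uses Lemma \ref{quad}, \eqref{rem} and
$\E e^{\theta(x_1+\delta_1)}\le\|e^{\theta x_1}\|_q\|e^{\theta\delta_1}\|_{q/(q-1)}$, with $q>1$
arbitrarily close to one. Both constants are smaller than $(v+w)/2$, so the test is consistent.

\medskip\noindent{\it Step 5: $\theta_0<\infty$.} Put
$\phi_\theta(y)=(e^{\theta y}-1-\theta y)/\theta^2$ and $\phi_0(y)=y^2/2$. The sums
$\sum_{i\ne j}\log K_{ij}$ and $\sum_i\log M_i$ are invariant under the permutations. So the
constant and linear terms cancel in \eqref{diff}, and
\begin{align*}
\frac{\tilde T-\tilde T^*}{\theta^2}
={}&\frac{n-1}n\{\ave\phi_\theta(\zeta_{ij})-\ave\phi_\theta(\zeta_{ij}^*)\}\\
&-2e^{\beta_n}\{\ave\phi_\theta(x_i+\delta_i)-\ave\phi_\theta(x_i^*+\delta_i^*)\},
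\end{align*}
where the averages run over $i\ne j$ and over $i$.

By Lemma \ref{quad}, each of $(\zeta_{12},\zeta_{34})$ and $(x_1,x_2)$ converges in law to a pair
of independent centred normal variables, with variances $v+w$ and $w/2$ respectively. Exponential
moments of every fixed order are eventually bounded. The same holds for the starred pairs, with
variances $1+w_0$ and $w_0/2$. To see this, condition on the permutations. The conditional means
are zero. The terms from columns $l\ne m$ are independent unless $\pi_l\{1,2,3,4\}$ meets
$\pi_m\{1,2,3,4\}$, which has probability at most $16/n$. Their covariance is
$O(\Sigma_{lm}^2)$ under (a). Under (b) it is bounded, and zero across blocks. So the distinct
columns contribute $O_P(1/n)$ to the conditional covariance matrices, and Lemma \ref{quad}
applies.

By \eqref{rem}, adding $\delta_i$ or $\delta_i^*$ affects neither the limits nor the boundedness
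of the exponential moments. The rows of each matrix are exchangeable. Computing two moments
therefore shows that each average converges in $L^2$ to $\E\phi_{\theta_0}(\sigma Z)$, where
$Z\sim N(0,1)$ and $\sigma^2$ is the corresponding variance. For $\theta_0>0$ this is
$(e^{\theta_0^2\sigma^2/2}-1)/\theta_0^2$. With $\chi=e^{\theta_0^2(w-w_0)/4}>1$, we get
\[
\frac{\tilde T-\tilde T^*}{\theta^2}\ \to\
\frac{e^{\theta_0^2(1+w_0)/2}}{\theta_0^2}\big\{e^{\theta_0^2(v-1)/2}\chi^2-2\chi+1\big\}
\]
in probability. The expression in braces is at least $(\chi-1)^2>0$. If $\theta_0=0$, the limit
is $(v-1)/2$. In that case $\gamma^4/p\to\infty$, so $v>1$ by hypothesis. \qed

\subsection{Proof of Corollary \ref{cor:safe}}

Let $z_0=\sqrt{1+w_0}$, so that $(\gamma_*/\gamma_{\mathrm{safe}})^2=z_*/z_0$. As a function of
$v\ge1$ and $w\ge w_0$, the value $H(z_0)$ vanishes at $(1,w_0)$. Its derivative in $v$ is
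$2z_0/\sqrt{v+w}>0$. At $v=1$, its derivative in $w$ is
\[
z_0\Big\{\frac2{\sqrt{1+w}}-\frac1{\max(z_0,\sqrt w)}\Big\}>0,
\]
because $1+w\le2\max(z_0^2,w)$. Hence $H(z_0)>0$ and $z_*<z_0$.

For the second claim, take independent pairs with the given marginals. Let the members of each
pair be equal with probability $\epsilon$ and independent otherwise. Then $v=1+\epsilon^2$ and
$w=(1+\epsilon)w_0$. For each $z<z_0$, as $\epsilon\downarrow0$,
$H(z)\to-2(z_0-z)^2+(\sqrt{w_0}-z)_+^2<0$. So $z_*\to z_0$. \qed

\subsection{Proof of Theorem \ref{fixed}}

\noindent{\it Step 1: the estimated marginals.} Put
$F_{il}=\log\{\hat m_l(W_i^{(l)})/m_l(W_i^{(l)})\}$. Given $W_1^{(l)}=x$,
\[
Y:=e^{F_{1l}}=\frac1n\Big(R+\sum_{j=2}^nZ_j\Big),\qquad R=\frac{k_l(x,x)}{m_l(x)}\ge1,
\]
where the $Z_j$ are i.i.d., lie in $[0,R]$ and have mean one. Thus $Y\to1$ in probability, and
$\E Y\le1+\E R/n$.

Let $q$ be a positive integer. By convexity, the conditional mean of $Y^{-q}$ can only increase
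if each $Z_j$ is replaced by $R$ times a Bernoulli$(1/R)$ variable. With $N$ binomial with
parameters $n-1$ and $1/R$, this gives
\begin{equation}\label{inv}
\E(Y^{-q}\mid W_1)\le\Big(\frac nR\Big)^q\,\E\frac{q!}{(N+1)\cdots(N+q)}
\le\frac{q!\,n^q}{n(n+1)\cdots(n+q-1)}\le q!.
\end{equation}
So the $F_{1l}$ are uniformly sub-exponential, and $\max_l\E F_{1l}^4\to0$. By Lemma \ref{col}
there is a nonrandom $e_n=o(p)$ such that, with high probability and for both matrices,
\begin{equation}\label{plug}
\max_i\Big|\log M_i-\sum_l\log m_l(W_i^{(l)})-e_n\Big|\le o(\sqrt{pL})+CL.
\end{equation}

\noindent{\it Step 2: the orders of the three terms.} Let $\bar g$ and $\bar h$ be the averages
of $\E g_l$ and $\E h_l$ over a block. Let $\bar f\in[-\infty,\infty)$ be the average of
$\E\log k_l(X^{(l)},X'^{(l)})$, where $X'$ is an independent copy of $X$. Jensen's inequality
and Assumption \ref{B1} give $\bar f\le\bar g\le\bar h$.

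If $\bar f=\bar g$, then $k_l(X^{(l)},X'^{(l)})=m_l(X^{(l)})$ almost surely for each $l$. By
symmetry each $g_l$ is then constant, and $\Delta_g=0$. If $\bar g=\bar h$, then
$k_l(X^{(l)},X'^{(l)})=k_l(X^{(l)},X^{(l)})$ almost surely, and likewise $\Delta_h=0$.

Fix any $f_1>\bar f$. Apply Lemma \ref{col} to $\max(\log k_l,-N_0)$, with $N_0$ a large
constant. For $L\le p$ we obtain, with high probability,
\begin{equation}\label{offdiag}
A,\,A^*\le\exp(pf_1+C\sqrt{pL}).
\end{equation}

\noindent{\it Step 3: part (i).} Here $G=G^*$, and we may take $f_1<\bar g$. Put
$\sigma^2=d^{-1}\var(\sum_{l\le d}g_l)$ and $\sigma_0^2=d^{-1}\sum_{l\le d}\var(g_l)$. Then
$\sigma^2-\sigma_0^2=\Delta_g/d\ne0$ and $\sigma_0>0$. The centred row sums of the $\log m_l$ are
sums over i.i.d.\ blocks, so Lemma \ref{max} applies to them. If $\sigma=0$, the observed sums
vanish and the first bound of that lemma is trivial.

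Fix $0<\epsilon<|\sigma-\sigma_0|/4$. If $L\le cp$ with $c$ small, Lemma \ref{max} and
\eqref{plug} give, with high probability,
\[
|\log B-p\bar g-e_n-\sigma\sqrt{2pL}|\le2\epsilon\sqrt{pL},\qquad
|\log B^*-p\bar g-e_n-\sigma_0\sqrt{2pL}|\le2\epsilon\sqrt{pL}.
\]
Decrease $c$ so that, by \eqref{offdiag}, $A$ and $A^*$ are negligible against both $B$ and
$B^*$. The ratio $B/B^*$ tends in probability to infinity if $\Delta_g>0$, and to zero if
$\Delta_g<0$. Now use \eqref{diff}.

\medskip\noindent{\it Step 4: part (ii).} Take $\bar g<f_1<\bar h$. By Lemma \ref{col} and
\eqref{plug}, the bound \eqref{offdiag} also holds for $B$ and $B^*$. Define $\sigma$ and
$\sigma_0$ from the $h_l$, and apply Lemma \ref{max} to $\log K_{ii}-p\bar h$. As in Step 3,
$\log(G/n)$ and $\log(G^*/n)$ are within $2\epsilon\sqrt{pL}$ of $p\bar h+\sigma\sqrt{2pL}$ and
$p\bar h+\sigma_0\sqrt{2pL}$, respectively. For small $c$, the larger of $G/n$ and $G^*/n$
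dominates all other terms of \eqref{diff}. So $T-T^*$ has the sign of $\Delta_h$ with high
probability. \qed

\subsection{Proofs of Corollaries \ref{stationary} and \ref{mdcov}}

For Corollary \ref{stationary}, let $\varphi$ be the standard normal density. Then
$m=k_0*\varphi$ is even and bounded, and $k_0\le k_0(0)$. Choose $\delta>0$ such that
$k_0\ge k_0(0)/2$ on $[-\delta,\delta]$. Then
\[
m(x)\ge c\,\varphi(x)\int_{-\delta}^\delta e^{-xy-y^2/2}dy\ge c'\varphi(x)e^{\delta|x|/2}.
\]
So $\E\{1/m(Z)\}<\infty$, and Assumption \ref{B1} holds. By Bochner's theorem,
$m(x)=\int\cos(x\xi)e^{-\xi^2/2}d\nu(\xi)$ for a finite measure $\nu$ that is not concentrated at
zero. Hence $m$ is not constant. The expansion of $\log m$ in orthonormal Hermite polynomials has
only even terms, with coefficients $c_{2j}$, say. Therefore
$\Delta_g=\sum_{l\ne m}\sum_{j\ge1}c_{2j}^2(\Sigma_0)_{lm}^{2j}>0$, and Theorem \ref{fixed}(i)
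applies.

For Corollary \ref{mdcov}, the kernel is $2\min(|x|,|y|)1\{xy>0\}$. Put $U=\log Z^2$. For both
coordinates, $c\min(|x|,1)\le m_l(x)\le k_l(x,x)=2|x|$. Both $Z$ and $U$ have bounded densities
and finite means, so Assumption \ref{B1} holds. Let $f(y)=(2\pi)^{-1/2}\exp(y/2-e^y/2)$ be the
density of $U$, and let $c_1=-\E U>0$. Then
\[
\Delta_h=\cov(U,\log|U|)=\int_0^\infty q(y)\log y\,dy,\qquad q(y)=(y+c_1)f(y)-(y-c_1)f(-y),
\]
and $\int_0^\infty q=0$. The function $q$ is positive on $(0,c_1]$. On $(c_1,\infty)$, the ratio
$(y+c_1)/(y-c_1)$ decreases, while $f(-y)/f(y)=e^{\sinh y-y}$ increases to infinity. So $q$
changes sign exactly once, from positive to negative, at some $y_0$. It follows that
$\Delta_h=\int_0^\infty q(y)\log(y/y_0)\,dy<0$, and Theorem \ref{fixed}(ii) applies. \qed

\subsection{Proof of Theorem \ref{expo}}

Suppose first that $\hat\gamma_l=\gamma$ for all $l$. Then
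$m_l(x)=(1+t)^{-1/2}e^{-t'x^2/2}$, and $R=1/m_l(W^{(l)})$ has a finite moment of some order
greater than one. Also $\int\lambda\,d\mu=1$ and $v=\int\lambda^2d\mu>1$.

\medskip\noindent{\it Step 1: $r=0$.} Steps 1--3 of the proof of Theorem \ref{fixed} apply.
Beyond Assumption \ref{A1}, they use the block structure only to verify the hypothesis of
Lemma \ref{max}. Here that hypothesis follows from Lemma \ref{quad}, with
$\sigma^2=t'^2v/2>\sigma_0^2=t'^2/2$. So the test is reversed. This agrees with (i), because
$\psi$ is concave with $\psi(0)=0$ and $\psi'(0)=1/2$, whence
\[
a(0)=-t<-\tfrac12\log(1+t)-\tfrac12t'=b(0).
\]

\noindent{\it Step 2: upper bounds for $r>0$.} Now $p=O(L)$. By Markov's inequality, with high
probability $R\le n$ at all $np$ entries. Use the notation of \eqref{inv}. If $R\le n$, then
$Z_j/n\le1$, so $\E(e^Y\mid W_1)\le e^e$. Together with \eqref{inv}, this gives uniform
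integrability, and $\E\exp(u|F_{1l}|1\{R\le n\})\to1$ for each fixed $u>0$. By \eqref{holder},
all row sums of the $|F_{il}|$ are at most $2L/u+o(p)$ with high probability. Since $u$ is
arbitrary,
\[
\log M_i=-\tfrac12p\log(1+t)-\tfrac12t'|W_i|^2+o_P(p),
\]
uniformly over the rows of both matrices.

Let $\psi_p(u)=(2p)^{-1}\log\det(I+u\Sigma)$, so that $\psi_p\to\psi$ and $\psi_p'\to\psi'$. Then
\[
\E e^{-u|W_1|^2/2}=\E e^{-u|W_1-W_2|^2/4}=e^{-p\psi_p(u)}.
\]
By \eqref{frac}, $p^{-1}\log A\le a(r)+o_P(1)$ and $p^{-1}\log B\le b(r)+o_P(1)$. By the first
inequality of Lemma \ref{perm}, the same bounds hold for $A^*$ and $B^*$ with $\mu$ replaced by
$\delta_1$. Call the resulting constants $a_0(r)$ and $b_0(r)$.

The function $J(u)=\psi(u)-u\psi'(u)$ increases strictly from $0$ to $\infty$. Differentiation
shows that the infima defining $a(r)$ and $b(r)$ are attained only at
\[
s_A=\min\{1,J^{-1}(2r)/(2t)\},\qquad s_B=\min\{1,J^{-1}(r)/t'\}.
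\]
By Jensen's inequality, $\psi(u)<\frac12\log(1+u)$ for $u>0$. Evaluating at $s_A$ and $s_B$ gives
$a_0(r)<a(r)$ and $b_0(r)<b(r)$.

\medskip\noindent{\it Step 3: lower bounds for $r>0$.} Fix $0<s<s_A$ and put $u=2ts$, so that
$J=J(u)<2r$. Define
\[
\Gamma(x,y)=\exp\{p\psi_p(u)-u|x-y|^2/4\},\qquad\Gamma_1(x)=\E\Gamma(x,W).
\]
Let $Q$ have density $\Gamma$ with respect to the law of $(W_1,W_2)$. It is a centred Gaussian
law with covariance at most $\Lambda I$. Up to additive constants, $\log\Gamma$ and
$\log\Gamma_1$ are quadratic forms of bounded norm, the latter with matrix
$-\frac u4(I+\frac u2\Sigma)^{-1}$. Both therefore have variance $O(p)$ under $Q$. Moreover
$\E_Q\log\Gamma=pJ+o(p)$. Since $\E_Q\{\Gamma_1(W_1)\Gamma_1(W_2)/\Gamma\}=1$, Jensen's
inequality gives $2\E_Q\log\Gamma_1(W_1)\le\E_Q\log\Gamma$. So, for each $\epsilon>0$, the
symmetric set
\[
\mathcal E=\big\{(x,y):|\log\Gamma(x,y)-pJ|\le\epsilon p,\ \
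\max\{\Gamma_1(x),\Gamma_1(y)\}\le e^{p(J/2+\epsilon)}\big\}
\]
satisfies $Q(\mathcal E)\to1$.

The U-statistic with kernel $\Gamma1_{\mathcal E}$ has mean $Q(\mathcal E)$. Its variance is at
most
\[
\frac4n\,e^{p(J/2+\epsilon)}+\frac2{n(n-1)}\,e^{p(J+\epsilon)},
\]
which tends to zero for small $\epsilon$. So this U-statistic tends to one in probability. On
$\mathcal E$ we have
\[
K_{12}=\{\Gamma e^{-p\psi_p(u)}\}^{1/s}\ge\Gamma\exp[p\{(1/s-1)(J-\epsilon)-\psi_p(u)/s\}].
\]
Letting $\epsilon\downarrow0$ and then $s\uparrow s_A$ yields $p^{-1}\log A\ge a(r)-o_P(1)$.

For $B$, take $s<s_B$, $u=t's$ and $\Gamma(x)=\exp\{p\psi_p(u)-u|x|^2/2\}$. The sample mean of
$\Gamma1\{|\log\Gamma-pJ(u)|\le\epsilon p\}$ has expectation tending to one. Its variance is at
most $n^{-1}e^{p(J(u)+\epsilon)}$, which tends to zero for small $\epsilon$. The same argument
gives $p^{-1}\log B\ge b(r)-o_P(1)$. Thus $A$ dominates \eqref{diff} if $a(r)>b(r)$, and $B$
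dominates if $a(r)<b(r)$.

\medskip\noindent{\it Step 4: estimated bandwidths.} The $\hat\gamma_l$ are invariant under the
permutations, so \eqref{diff} still holds. Choose $\epsilon_n\to0$ such that, with high
probability, $|\hat\gamma_l^{-2}/t-1|\le\epsilon_n$ for all $l$. We may replace $\hat\gamma_l$ by
$\gamma$ in any column where this fails.

As functions of $t$, both $-\log k_l$ and $-\log\hat m_l$ are concave, nondecreasing and zero at
zero. Changing $\gamma$ to $\hat\gamma_l$ therefore multiplies each of them by a factor in
$[1-\epsilon_n,1+\epsilon_n]$. By Lemma \ref{col}, $\max|\log K_{ij}|$ and $\max|\log M_i|$ are
$O_P(p)$ for both matrices. So the logarithms of $A,A^*,B,B^*$ change by $o_P(p)$. This is enough
when $r>0$, and it is enough for $A$ and $A^*$ when $r=0$.

For $B$ and $B^*$ when $r=0$, the change in $\log\hat m_l(W_i^{(l)})$ is a function of column $l$
bounded by $\epsilon_n|\log\hat m_l(W_i^{(l)})|$. Add it to $F_{il}$. The new variables are still
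uniformly sub-exponential, with fourth moments tending to zero. So \eqref{plug} remains valid.
This proves (i).

\medskip\noindent{\it Step 5: proof of (ii).} The functions $a$ and $b$ are infima of
nondecreasing affine functions, and hence continuous on $[0,\infty)$. By Step 1, $a<b$ near zero.
For large $r$ we have $s_A=s_B=1$, and then
\begin{equation}\label{annealed}
a(r)-b(r)=\frac12\int\log\frac{1+t+t\lambda}{1+2t\lambda}\,d\mu(\lambda)>0,
\end{equation}
because the integrand is strictly convex and vanishes at $\lambda=1$.

Now let $\Lambda\le1+\sqrt2$. We have $J(u)=\frac12\int j(u\lambda)\,d\mu$, where $j(0)=0$ and
$j'(x)=x/(1+x)^2$. Put $c_2=2t/t'=2+2t$. For $x>0$, the derivative of $j(c_2x)-2j(x)$ is positive
when $(\sqrt2-1)c_2x<c_2-\sqrt2$. This holds for $x\le\Lambda t'$, since the left side is then at
most $2t$. Hence $J(2ts)>2J(t's)$ for $0<s\le1$, which implies $s_A\le s_B$. Therefore
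\[
a'(r)-b'(r)=2(1/s_A-1)-(1/s_B-1)\ge1/s_A-1.
\]
So $a-b$ increases strictly until $s_A=1$, and from then on it equals \eqref{annealed}. It has
exactly one zero. \qed

\subsection{Proof of Proposition \ref{pairwise}}

Let $\widetilde A(l)$ be the $\mathcal U$-centred distance matrix of column $l$, with zero
diagonal, as in Section~2 of \citet{yao}. Put
$V_{lm}=\langle\widetilde A(l),\widetilde A(m)\rangle/\{n(n-3)\}$, using the Frobenius inner
product. Their statistic is
\[
\hat D_n=\binom n2^{1/2}\frac V{\hat S},\qquad V=\sum_{l<m}V_{lm},\qquad
\hat S^2=\sum_{l<m}V_{ll}V_{mm}.
\]
By their Lemma 2.1, $V_{lm}$ is a U-statistic of order four with mean
$dCov^2(W^{(l)},W^{(m)})$. The kernel of $V$ is its value at $n=4$, namely
$\frac18\{|\sum_l\widetilde A(l)|^2-\sum_l|\widetilde A(l)|^2\}$. For $n=4$ the entries of
$\widetilde A(l)$ are centred, uniformly sub-exponential functions of column $l$. The first bound
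in \eqref{conc}, which needs no relation between $n$ and $p$, shows with $u=\pm c/\sqrt p$ that
the kernel has second moment $O(p^2)$. Thus $\var(V)=O(p^2/n)$, while $\E V\ge cp$. Also
$\hat S\le\sum_lV_{ll}=O_P(p)$. Hence $\hat D_n\to\infty$ in probability.

It remains to check the lower bound on the sum of distance covariances. For Gaussian data,
$dCov^2(W^{(l)},W^{(m)})\ge c\Sigma_{lm}^2$ \citep[Theorem 7]{szekely}, and $v>1$. In
Corollary \ref{mdcov}, there are $p/2$ copies of a dependent pair. Under \ref{A1}(b) and
\ref{A2}, at least $cp$ pairs of coordinates have squares with covariance at least $c$. The
bivariate laws with this property and the given sub-Gaussian bound form a weakly compact set. On
this set $dCov^2$ is continuous and positive, and so it is bounded away from zero. \qed

\end{document}
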